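\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Norm-Constrained Flows and Rolle's Argument:\\ A Short Proof of Existence and Exact Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The norm-constrained flow of a function moves with a velocity that minimizes the directional derivative over a unit ball. Leplat, Mayorga, Hildebrand, and Gasnikov show that, for every $C^1$ objective and every norm on $\R^d$, this flow has solutions and obeys an exact energy identity, which yields finite-time convergence under a Polyak--\L{}ojasiewicz inequality. Their proof invokes the existence theorem for differential inclusions. We give a short, self-contained proof under the same hypotheses. The error in the energy identity is a continuous function on a compact set of curves, and the argument of Rolle's theorem shows that its minimum is zero. No approximate solutions are constructed, and no set-valued analysis is used. We also give direct proofs of their theorems on Filippov selectors and on the linear convergence of safeguarded, scaled, and inertial sign gradient descent.
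\end{abstract}

\noindent\textbf{Keywords} Sign gradient descent $\cdot$ norm-constrained flows $\cdot$ differential inclusions $\cdot$ curves of maximal slope

\section{Introduction}

Sign gradient descent (SignGD) moves each coordinate against the sign of the corresponding partial derivative:
\[
x_{k+1}=x_k-\eta_k\sign\bigl(\nabla f(x_k)\bigr).
\]
It is an Euler scheme for the $\ell_\infty$ case of the \emph{norm-constrained flow}
\begin{equation}\label{eq:flow}
\dot x(t)\in\V(x(t)),\qquad
\V(x):=\argmin_{\|v\|\le1}\langle\nabla f(x),v\rangle .
\end{equation}
The $\ell_2$ and $\ell_1$ cases correspond to normalized gradient descent and greedy coordinate descent.

Leplat, Mayorga, Hildebrand, and Gasnikov~\cite{LMHG} base their study of these methods on the following result. For any norm and any $f\in C^1$, the inclusion~\eqref{eq:flow} has a solution from every initial point, and $f$ decreases along every solution at the exact rate $\|\nabla f\|_*$ \cite[Proposition~3.1 and Theorem~3.1]{LMHG}. They do not label a single result as the main theorem. We take it to be this one, together with the convergence rates it implies, and we also prove the four other statements that they call theorems.

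The difficulty lies in existence. The optimal velocity can jump, and a trajectory may have to slide along a discontinuity with a velocity that occurs on neither side of it. In~\cite{LMHG} this is delegated to the general theory of differential inclusions, and the energy identity is derived afterwards. We reverse the order and obtain the trajectory from the identity.

This note contains the following.
\begin{itemize}
\item \textbf{A simpler proof of the main theorem.} Section~\ref{sec:flow} proves existence by minimizing over curves and final times together, and comparing the minimizer with one straight continuation. The only tools beyond elementary calculus are the Arzel\`a--Ascoli theorem and the fundamental theorem of calculus for Lipschitz functions.
\item \textbf{Filippov selectors.} Section~\ref{sec:filippov} derives the theorem on switching and sliding from the scalar function used in that proof.
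\item \textbf{Discrete rates.} Section~\ref{sec:discrete} obtains the three linear convergence theorems from one inequality. This part is a classical argument, included for completeness, and we claim no new idea in it.
\end{itemize}

\subsection{Notation and Assumptions}

Fix a norm $\|\cdot\|$ on $\R^d$, with closed unit ball $B$ and dual norm $\|g\|_*=\max_{v\in B}\langle g,v\rangle$. A \emph{solution} of~\eqref{eq:flow} is a locally absolutely continuous curve that satisfies the inclusion for a.e.\ $t$. When $f^\star:=\inf f$ is finite, we put $\Delta(x):=f(x)-f^\star$.

\begin{assumption}[Throughout]
$f\in C^1(\R^d)$.
\end{assumption}

\begin{assumption}[Polyak--\L{}ojasiewicz (PL) inequality, when stated]\label{ass:pl}
The infimum $f^\star$ is finite, and $\|\nabla f(x)\|_*^2\ge2\mu\Delta(x)$ for some $\mu>0$ and all $x$.
\end{assumption}

\begin{assumption}[Smoothness, when stated]\label{ass:smooth}
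For some $L>0$ and all $x,y$,
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\]
\end{assumption}

The two tools are used in the following form. The $1$-Lipschitz curves $[0,1]\to\R^d$ with a given initial point form a compact set for uniform convergence. A Lipschitz function on an interval is differentiable a.e., and its increments are the integrals of its derivative.

\section{Related Work}

\paragraph{Differential inclusions.}
The existence theorem cited in~\cite{LMHG} concerns upper semicontinuous maps with nonempty compact convex values~\cite{AC}. Its elementary proof, due to Filippov~\cite{Filippov}, constructs Euler polygons and proves that uniform limits of approximate solutions are solutions. Thieme~\cite[Lemmas~3--4 and Theorem~2]{Thieme} gives a full account.

\paragraph{Curves of maximal slope.}
The description of steepest descent by one scalar inequality goes back to De Giorgi, Marino, and Tosques~\cite{DMT}; see also~\cite{AGS}. Weigand, Roith, and Burger~\cite{WRB} develop it for curves of speed at most one. They prove its equivalence with an inclusion of the form~\eqref{eq:flow} and obtain existence by minimizing movements. As they note, both results also follow from work of Rossi, Mielke, and Savar\'e~\cite{RMS}. Drusvyatskiy, Ioffe, and Lewis~\cite{DIL} construct descent curves by projecting onto successive sublevel sets. Pinzi, Riva, and Savar\'e~\cite{PRS} avoid discretization for doubly nonlinear equations. They show that De Giorgi's functional has minimum zero by convexification in spaces of measures and duality.

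\paragraph{Variational proofs of Peano's theorem.}
The closest arguments to ours concern single-valued equations. L\'opez Pouso~\cite{Pouso} minimizes an error functional over a compact set of Lipschitz curves, and uses approximate solutions to see that the minimum is zero. Pedregal~\cite{Pedregal} shows that the infimum of an integral error vanishes because, as a function of the final time, it has zero right derivative. He then extracts a generalized solution from a minimizing sequence.

\paragraph{Convergence rates.}
Finite-time convergence of normalized and sign flows appears in Cort\'es~\cite{Cortes} and Ma, Wu, and E~\cite{Ma}. The discrete argument is Polyak's~\cite{Polyak}. It was applied to sign methods and general norms in~\cite{KNS,BPL,Li}.

\paragraph{Positioning.}
The functional below is De Giorgi's, in the form used in~\cite{WRB}. Minimization over Lipschitz curves appears in~\cite{Pouso}, and variation of the final time in~\cite{Pedregal}. Our contribution is to combine them for~\eqref{eq:flow}, where the functional does not involve the velocity and is therefore continuous. One joint minimization then replaces both the approximation scheme and the analysis of a value function.

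\section{The Norm-Constrained Flow}\label{sec:flow}

\subsection{The Gap of a Velocity}

For $x\in\R^d$ and $v\in B$, define the \emph{gap}
\[
\gamma(x,v):=\langle\nabla f(x),v\rangle+\|\nabla f(x)\|_* .
\]
Since $B$ is compact and $B=-B$, the form $\langle\nabla f(x),\cdot\rangle$ attains the minimum $-\|\nabla f(x)\|_*$ on $B$. Thus
\begin{equation}\label{eq:gap}
\gamma\ge0,\qquad \V(x)=\{v\in B:\gamma(x,v)=0\}\ne\emptyset .
\end{equation}
The gap is continuous, and affine in $v$. Hence $\V$ is bounded, has compact convex values, and has a closed graph. These properties are part of \cite[Proposition~3.1]{LMHG}, although the next proof does not need them.

\subsection{Existence and Exact Descent}

\begin{theorem}[Existence and exact descent]\label{thm:main}
Let $f\in C^1(\R^d)$ and let $\|\cdot\|$ be any norm. For every $x_0\in\R^d$, the inclusion~\eqref{eq:flow} has a solution on $[0,\infty)$ with $x(0)=x_0$. Every solution satisfies
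\begin{equation}\label{eq:energy}
\frac{d}{dt}f(x(t))=-\|\nabla f(x(t))\|_*\qquad\text{for all }t.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Exact descent.} For a $1$-Lipschitz curve $x$, put
\begin{equation}\label{eq:D}
D(x,t):=f(x(t))-f(x(0))+\int_0^t\|\nabla f(x(s))\|_*\,ds .
\end{equation}
Here $\dot x\in B$ a.e.\ and $f\circ x$ is Lipschitz on $[0,t]$, so the chain rule gives
\begin{equation}\label{eq:Dgap}
D(x,t)=\int_0^t\gamma(x(s),\dot x(s))\,ds\ge0 .
\end{equation}
By~\eqref{eq:gap}, $x$ is a solution on $[0,t]$ if and only if $D(x,t)=0$. Every solution is $1$-Lipschitz, so differentiating~\eqref{eq:D}, whose integrand is continuous, gives~\eqref{eq:energy}.

\emph{Existence.} Let $K$ be the compact set of $1$-Lipschitz curves $[0,1]\to\R^d$ starting at $x_0$. They stay in $x_0+B$, where $f$ and $\nabla f$ are uniformly continuous, so~\eqref{eq:D} is continuous on $K\times[0,1]$. Let
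\[
m:=\min_{x\in K}D(x,1)\ge0,\qquad \Phi(x,t):=D(x,t)-mt .
\]
It suffices to prove $m=0$. This gives a solution on $[0,1]$ from any initial point, and such solutions can be concatenated.

We have $\Phi(\cdot,0)=0$ and $\Phi(\cdot,1)\ge0$. Hence $\Phi$ attains its minimum over $K\times[0,1]$ at some pair $(x,\tau)$ with $\tau<1$. Pick $v\in\V(x(\tau))$, and let $y\in K$ follow $x$ until time $\tau$ and then move with constant velocity $v$. By minimality and~\eqref{eq:Dgap},
\[
0\le\Phi(y,t)-\Phi(x,\tau)=\int_\tau^t\bigl(\gamma(y(s),v)-m\bigr)\,ds
\qquad(\tau<t\le1).
\]
The integrand is continuous and equals $-m$ at $s=\tau$. Therefore $m=0$.
\end{proof}

\subsection{Rates for PL and Convex Objectives}

The rates follow by integrating~\eqref{eq:energy}, as in \cite[Section~3.6]{LMHG}.

\begin{corollary}[Finite-time and exponential convergence]
Let $x$ be a solution of~\eqref{eq:flow}, and write $E(t):=\Delta(x(t))$.
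\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:pl}, $\sqrt{E(t)}\le\max\{0,\sqrt{E(0)}-t\sqrt{\mu/2}\}$. In particular, $f(x(t))=f^\star$ for all $t\ge\sqrt{2E(0)/\mu}$.
\item[(ii)] Let $f$ be convex with a minimizer $x^\star$, and let $R_0>0$ satisfy $\|z-x^\star\|\le R_0$ whenever $f(z)\le f(x(0))$. Then $E(t)\le e^{-t/R_0}E(0)$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $E$ is nonnegative and, by~\eqref{eq:energy}, nonincreasing. In case (i), as long as $E>0$,
\[
(\sqrt E)'=-\frac{\|\nabla f(x)\|_*}{2\sqrt E}\le-\sqrt{\mu/2}.
\]
In case (ii), $E\le\langle\nabla f(x),x-x^\star\rangle\le R_0\|\nabla f(x)\|_*=-R_0E'$, so $e^{t/R_0}E(t)$ is nonincreasing.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The identity~\eqref{eq:energy} comes from the chain rule, here as in~\cite{LMHG}. The saving is in existence, which now follows from the same formula. All the routes in Table~\ref{tab:routes} use compactness of a family of curves, and the table lists what else they need. The earlier arguments cover more general inclusions or nonsmooth energies. We compare them only as ways to prove Theorem~\ref{thm:main}.

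\begin{table}[ht]
\centering\small
\caption{Routes to the existence of norm-constrained trajectories}\label{tab:routes}
\medskip
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Route & Construction & Verification\\
\midrule
Inclusions \cite{Filippov,Thieme} & Euler polygons with vanishing mesh & Upper semicontinuity, closure theorem for approximate solutions\\
Maximal slope \cite{WRB} & Iterated minimization with vanishing step & Passage to the limit in a discrete energy inequality\\
Descent curves \cite{DIL} & Iterated projection onto sublevel sets & Ekeland's principle, weak $L^2$ compactness, reparametrization\\
This note & One straight continuation of a minimizer & Sign of an integrand at one point\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Why sliding needs no separate treatment.}
Velocities need not converge when curves converge uniformly, and this is why the polygon method needs a closure theorem. Formula~\eqref{eq:D} contains no velocity. The only condition on velocities is the Lipschitz bound, which is plainly preserved by uniform limits. Sliding curves belong to $K$ from the outset, and the minimization finds them when they are needed.

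\section{Filippov Selectors and Sliding}\label{sec:filippov}

Let $b$ be a measurable selector, so that $b(x)\in\V(x)$ for all $x$. Its Filippov set is
\[
\F[b](x):=\bigcap_{U}\bigcap_{N}\overline{\conv}\;b(U\setminus N),
\]
where $U$ ranges over the neighborhoods of $x$ and $N$ over the Lebesgue null sets. A \emph{Filippov solution} is a solution of $\dot x\in\F[b](x)$. Following~\cite{LMHG}, call $v$ \emph{attainable} at $x$ if $\{y\in U:\|b(y)-v\|<\varepsilon\}$ has positive measure for all such $U$ and all $\varepsilon>0$.

The \emph{switching set} $\Sigma$ consists of the points where $\V$ has more than one element. For $\ell_\infty$, these are the points where some partial derivative vanishes. For $\ell_1$, they are the points where $\nabla f=0$ or where $\max_i|\partial_if|$ is attained more than once.

\begin{theorem}[Selectors on and off the switching set; cf.\ {\cite[Theorem~4.1]{LMHG}}]\label{thm:filippov}
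\leavevmode
\begin{itemize}
\item[(i)] If $B$ is a polytope and $x_0\notin\Sigma$, then $b$ is constant near $x_0$, and $\F[b](x)=\{b(x)\}$ there.
\item[(ii)] For any norm and any $x$, $\F[b](x)\subseteq\V(x)$. Equality holds if every extreme point of $\V(x)$ is attainable at $x$.
\item[(iii)] A Filippov solution that stays on a $C^1$ manifold during an interval has velocity tangent to it a.e.\ in that interval.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The face $\V(x_0)$ is a vertex $v_0$, and $\gamma(x_0,\cdot)$ is positive at the finitely many other vertices. Positivity persists for $x$ near $x_0$, so $\V(x)=\{v_0\}$ there.

(ii) Since $\gamma(y,b(y))=0$ and $\|b(y)\|\le1$,
\[
\gamma(x,b(y))=\gamma(x,b(y))-\gamma(y,b(y))\le2\|\nabla f(x)-\nabla f(y)\|_* .
\]
For each $\varepsilon>0$, the selector therefore maps a neighborhood of $x$ into the closed convex set $\{v\in B:\gamma(x,v)\le\varepsilon\}$. These sets contain $\F[b](x)$, and their intersection is $\V(x)$. Conversely, an attainable vector lies in the closure of every $b(U\setminus N)$, hence in the convex set $\F[b](x)$. The equality statement follows because $\V(x)$ is the convex hull of its extreme points.

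(iii) Differentiate $h(x(t))=0$, where $h$ is a local defining map of the manifold.
\end{proof}

Every Filippov velocity is moreover a convex combination of attainable ones. This standard fact is proved in Appendix~\ref{app:attainable}.

\begin{remark}[Scope]
The existence of Filippov solutions for a prescribed selector, quoted in \cite[Proposition~4.2]{LMHG}, is a separate statement. For constant $f$, every measurable map into $B$ is a selector, so it amounts to Filippov's general theorem~\cite{Filippov}. We neither use nor reprove it.
\end{remark}

\section{Linear Convergence of the Discrete Methods}\label{sec:discrete}

\subsection{One Descent Inequality}

\begin{lemma}[One step in any norm]\label{lem:step}
Let Assumptions~\ref{ass:pl} and~\ref{ass:smooth} hold, and put $g=\nabla f(x)$. Suppose that $u\in\R^d$ and $\rho>0$ satisfy
\begin{equation}\label{eq:test}
2\langle g,u\rangle-\|g\|_*\|u\|^2\ge\rho\|g\|_* .
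\end{equation}
Then $x^+:=x-(\|g\|_*/L)\,u$ satisfies $\Delta(x^+)\le(1-\rho\mu/L)\Delta(x)$.
\end{lemma}

\begin{proof}
Smoothness, \eqref{eq:test}, and the PL inequality give in turn
\[
f(x)-f(x^+)\ge\frac{\|g\|_*}{2L}\bigl(2\langle g,u\rangle-\|g\|_*\|u\|^2\bigr)
\ge\frac{\rho\|g\|_*^2}{2L}\ge\frac{\rho\mu}{L}\Delta(x).\qedhere
\]
\end{proof}

The bound can be iterated: if $\Delta(x)>0$ it forces $1-\rho\mu/L\ge0$, and otherwise $\Delta(x^+)=0$. Every $u\in-\V(x)$ satisfies~\eqref{eq:test} with $\rho=1$. This includes $u=\sign(g)$ for $\ell_\infty$, with $\sign(0)=0$, and the convex-combination updates of~\cite{LMHG} for $\ell_1$.

\subsection{Safeguarded, Scaled, and Inertial SignGD}

Fix $\rho\in(0,1]$ and write $g_k=\nabla f(x_k)$. The safeguarded method of~\cite{LMHG} takes candidate weights $w\in[0,1]^d$, produced for instance by their one-hit or two-hit rule. It sets $w_k=w$ if
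\begin{equation}\label{eq:safe}
\frac{2\sum_iw_i|g_{k,i}|}{\|g_k\|_1}-\|w\|_\infty^2\ge\rho ,
\end{equation}
and $w_k=(1,\dots,1)$ if the test fails or $g_k=0$. With $\odot$ the coordinatewise product, the update is
\[
x_{k+1}=x_k-\frac{\|g_k\|_1}{L}\,w_k\odot\sign(g_k).
\]

\begin{theorem}[Safeguarded SignGD; cf.\ {\cite[Theorem~4.2]{LMHG}}]
If Assumptions~\ref{ass:pl} and~\ref{ass:smooth} hold for the $\ell_\infty$ norm, then
\[
\Delta(x_{k+1})\le(1-\rho\mu/L)\Delta(x_k),\qquad
\Delta(x_k)\le(1-\rho\mu/L)^k\Delta(x_0).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $u=w_k\odot\sign(g_k)$. If $g_k=0$, then~\eqref{eq:test} is trivial. Otherwise $w_k$ satisfies~\eqref{eq:safe}, whose left side equals $1$ at $(1,\dots,1)$. This implies~\eqref{eq:test}, since $\langle g_k,u\rangle=\sum_iw_{k,i}|g_{k,i}|$ and $\|u\|_\infty\le\|w_k\|_\infty$.
\end{proof}

Now let $f$ be strongly convex and separably smooth: for some $\mu,L_1,\dots,L_d>0$ and all $x,h$,
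\begin{equation}\label{eq:sandwich}
\frac\mu2\|h\|_2^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\frac12\sum_iL_ih_i^2 .
\end{equation}
Put $L=\sum_iL_i$, let $x^\star$ be the minimizer, and consider
\begin{equation}\label{eq:inertial}
x_{k+1}=z_k-\frac{\|\nabla f(z_k)\|_1}{L}\sign\bigl(\nabla f(z_k)\bigr),
\qquad\text{where } f(z_k)\le f(x_k).
\end{equation}
Scaled SignGD takes $z_k=x_k$. The restarted inertial method, with $x_{-1}=x_0$, takes $z_k=x_k+\beta(x_k-x_{k-1})$ if this does not increase $f$, and $z_k=x_k$ otherwise.

\begin{theorem}[Scaled and inertial SignGD; cf.\ {\cite[Theorems~5.1 and~6.1]{LMHG}}]
Under~\eqref{eq:sandwich}, with $c=1-\mu/L$, the iterates~\eqref{eq:inertial} satisfy $\Delta(x_{k+1})\le c\,\Delta(z_k)\le c\,\Delta(x_k)$. Consequently,
\[
\Delta(x_k)\le c^k\Delta(x_0)\le e^{-k\mu/L}\Delta(x_0),\qquad
\|x_k-x^\star\|_2^2\le\frac{\max_iL_i}{\mu}\,c^k\|x_0-x^\star\|_2^2 .
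\]
\end{theorem}

\begin{proof}
The upper bound in~\eqref{eq:sandwich} gives Assumption~\ref{ass:smooth} for $\ell_\infty$. The lower bound gives Assumption~\ref{ass:pl}, because for every $h$,
\[
f(x)-f(x+h)\le\|\nabla f(x)\|_1\|h\|_\infty-\frac\mu2\|h\|_\infty^2\le\frac{\|\nabla f(x)\|_1^2}{2\mu}.
\]
Comparing the two bounds shows $c\ge0$. Now apply Lemma~\ref{lem:step} at $z_k$ with $\rho=1$. For the distance bound, \eqref{eq:sandwich} at $x^\star$ gives $\mu\|x-x^\star\|_2^2\le2\Delta(x)\le(\max_iL_i)\|x-x^\star\|_2^2$.
\end{proof}

The one-step gain from extrapolation stated in~\cite{LMHG} is the inequality $\Delta(x_{k+1})\le c\,\Delta(z_k)$, written in terms of $\theta_k=\Delta(z_k)/\Delta(x_k)$.

\section{Conclusions}

Among $1$-Lipschitz curves, the energy identity characterizes the trajectories of the norm-constrained flow. Its error depends continuously on the curve, and at any moment a straight continuation stops the error from growing to first order. Compactness and Rolle's argument turn these two facts into an existence proof. The main theorem of~\cite{LMHG} thus holds, for every norm and every $C^1$ objective, by an argument that needs no theory of differential inclusions.

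\appendix
\section{Additional Details}

\subsection{Attainable Velocities}\label{app:attainable}

Let $A$ be the set of vectors attainable by $b$ at $x$. We show that $\F[b](x)=\conv A$. The inclusion $\supseteq$ was proved in Theorem~\ref{thm:filippov}(ii).

By its definition, $A$ is a closed subset of $B$, so $\conv A$ is compact. Given $p\notin\conv A$, choose an open half-space $H\supseteq A$ with $p\notin\overline H$. No point of the compact set $B\setminus H$ is attainable, so each has an open neighborhood that $b$ avoids a.e.\ near $x$. Finitely many of these neighborhoods cover $B\setminus H$. Hence $b(y)\in H$ for a.e.\ $y$ near $x$. It follows that $\F[b](x)\subseteq\overline H$, and so $p\notin\F[b](x)$.

\begin{thebibliography}{99}\small

\bibitem{AGS} Ambrosio, L., Gigli, N., Savar\'e, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures. Birkh\"auser (2005)

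\bibitem{AC} Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer (1984)

\bibitem{BPL} Balles, L., Pedregosa, F., Le Roux, N.: The geometry of sign gradient descent. arXiv:2002.08056 (2020)

\bibitem{Cortes} Cort\'es, J.: Finite-time convergent gradient flows with applications to network consensus. Automatica 42, 1993--2000 (2006)

\bibitem{DMT} De Giorgi, E., Marino, A., Tosques, M.: Problemi di evoluzione in spazi metrici e curve di massima pendenza. Atti Accad. Naz. Lincei Rend. 68, 180--187 (1980)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Curves of descent. arXiv:1212.1231 (2012)

\bibitem{Filippov} Filippov, A.F.: Differential Equations with Discontinuous Righthand Sides. Kluwer (1988)

\bibitem{KNS} Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636 (2016)

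\bibitem{LMHG} Leplat, V., Mayorga, S., Hildebrand, R., Gasnikov, A.: Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510 (2025), revised version

\bibitem{Li} Li, X., Lin, K.-Y., Li, L., Hong, Y., Chen, J.: On faster convergence of scaled sign gradient descent. arXiv:2109.01806 (2021)

\bibitem{Pouso} L\'opez Pouso, R.: Peano's existence theorem revisited. arXiv:1202.1152 (2012)

\bibitem{Ma} Ma, C., Wu, L., E, W.: A qualitative study of the dynamic behavior for adaptive gradient algorithms. In: Mathematical and Scientific Machine Learning, PMLR 145 (2022)

\bibitem{Pedregal} Pedregal, P.: Beyond Peano's theorem: a variational look at discontinuous ODE systems. arXiv:2411.04536 (2024)

\bibitem{PRS} Pinzi, A., Riva, F., Savar\'e, G.: A direct method for doubly nonlinear equations via convexification in spaces of measures and duality. arXiv:2602.09808 (2026)

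\bibitem{Polyak} Polyak, B.T.: Gradient methods for minimizing functionals. Zh. Vychisl. Mat. Mat. Fiz. 3, 643--653 (1963)

\bibitem{RMS} Rossi, R., Mielke, A., Savar\'e, G.: A metric approach to a class of doubly nonlinear evolution equations and applications. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 7, 97--169 (2008)

\bibitem{Thieme} Thieme, C.: Multiflows: a new technique for Filippov systems and differential inclusions. arXiv:1905.07051 (2019)

\bibitem{WRB} Weigand, L., Roith, T., Burger, M.: Adversarial flows: a gradient flow characterization of adversarial attacks. arXiv:2406.05376 (2024)

\end{thebibliography}

\end{document}
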